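# Bounds on the Number of Gains in Dynamic Feedback Gain Selection with Discounted Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many precomputed feedback gains are needed to control a linear system with additive disturbances under a discounted chance constraint. The constraint is imposed through Chebyshev's inequality, and performance is measured by the regret relative to unconstrained LQ control. Let $H\ge1$ be the half-life of the discount, and let $\kappa$ bound a condition number of the problem. For controllers that apply one stored gain at each time step, we determine the worst-case number of gains needed to meet the constraint with at most $1+\varepsilon$ times the optimal regret. It is of order $\min\{H,\varepsilon^{-1/2}\}\log\kappa$ for large $\kappa$ and $1/\kappa\le\varepsilon\le(\log\log\kappa)^{-2}$. For larger $\varepsilon\le1$ our bounds differ by a factor $O(\log\log\kappa)$. The lower bound allows arbitrary gains and causal selection rules. The upper bound is attained by a fixed schedule and depends on the plant only through $\kappa$. We also give an example in which the MPC law of Yan, Goulart and Cannon, with any selection rule that preserves feasibility, needs $\Omega(H\log\kappa)$ gains merely to keep its regret finite. Both lower bounds use a scalar state and a constraint involving states and inputs.

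**Index Terms.** Model predictive control, chance constraints, gain selection, regret, lower bounds, Rademacher–Menshov inequality.

## I. Introduction

Stochastic Model Predictive Control (MPC) keeps its online optimisation small by fixing, in advance, the feedback gain through which predicted inputs respond to disturbances [1]. A gain that is cautious enough to satisfy the constraints initially may perform poorly later. One remedy is to store a library of gains and choose among them online [2], [3]. The size of the library then becomes a design parameter.

Yan, Goulart and Cannon [2], building on [4], apply this idea to a constraint on a discounted sum of violation probabilities. Their controller moves through the library towards the unconstrained LQ gain, and their almost sure convergence theorem assumes a continuum of gains. They observe that a coarse library makes convergence less likely and recommend storing as many gains as resources permit. Their two-state example stores 290,320. They do not determine how many gains their controller needs, or how many the problem itself requires.

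Several related counting questions have been studied. The design of piecewise-constant LQ gains goes back to [5]. Preiss and Sukhatme [6] obtain matching logarithmic bounds on the number of gains needed to cover a family of scalar plants. Jadbabaie, Shah and Sinclair [7] approximate the Pareto front of multiobjective LQ control using a grid of weights, with constants that depend on stability margins. For regularisation paths, Mairal and Yu [8], following [9], show that a geometric grid of $O(\varepsilon^{-1/2}\log(\lambda_{\max}/\lambda_{\min}))$ weights gives relative accuracy $\varepsilon$. We use the same kind of grid. In [6]–[9], however, each stored solution is used by itself. Here all the gains act in succession on one trajectory, so each inherits the errors of its predecessors. In other planning problems such errors can compound exponentially [10].

We work with the Chebyshev form of the constraint, as [2] does. With $H$ the half-life of the discount and $\kappa$ a bound on the condition number defined in Section II, the contributions are as follows.

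- For $H\ge1$ and large $\kappa$, there are problems on which any controller that applies one stored gain at each step needs $\Omega(\min\{H,\varepsilon^{-1/2}\}\log\kappa)$ gains to be feasible with at most $1+\varepsilon$ times the optimal regret.
- For strictly feasible problems of any dimension, a fixed schedule matches this bound when $1/\kappa\le\varepsilon\le(\log\log\kappa)^{-2}$. The proof limits the accumulation of errors using the dyadic argument of Rademacher and Menshov.
- The MPC law of [2] can need $\Omega(H\log\kappa)$ gains to have finite regret, whatever its prediction horizon and feasible selection rule. Its library must then grow without bound as the discount factor tends to 1, whereas that of the schedule stays bounded.

Section II describes the problem and states the main result. The lower and upper bounds are proved in Sections III and IV. Section V treats the MPC law of [2], Section VI gives a numerical example and Section VII concludes. Four lemmas are proved in the Appendix.

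*Notation*: Logarithms are to base 2. We write $\|x\|_Q^2=x^\top Qx$. For random sequences, $\langle v,w\rangle=\sum_k\mathbb E\{v_k^\top w_k\}$ and $\|v\|^2=\langle v,v\rangle$. The components of an input or output vector are indexed by superscripts. Constants implied by asymptotic notation are absolute.

## II. Problem Description

The plant and its constrained output are
$$x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=Cx_k+Du_k,$$
where $x_0$ is given and the $\omega_k$ are i.i.d. with zero mean and covariance $\Omega\succ0$. The stage cost is $\|x_k\|_Q^2+\|u_k\|_R^2$. Let $\mathcal F_k$ be generated by $\omega_0,\dots,\omega_{k-1}$ and an independent random seed. A policy is a sequence of square-integrable inputs adapted to $\{\mathcal F_k\}$.

**Assumption 1.** $Q\succeq0$, $R\succ0$, the pair $(A,B)$ is controllable and the pair $(A,Q^{1/2})$ is observable.

### A. Constraint handling and regret

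For $\gamma\in(0,1)$ let $H:=1/\log(1/\gamma)$, so that $\gamma^k=2^{-k/H}$. By Chebyshev's inequality, the chance constraint $\sum_k\gamma^k\,\mathbb P\{\|y_k\|\ge1\}\le e$ holds whenever
$$\mathcal G:=\sum_{k=0}^\infty\gamma^k\,\mathbb E\|y_k\|^2\le e.\tag{1}$$
This is the constraint enforced in [2]. Feasibility and optimality of policies always refer to (1) below.

Let $P$ and $K_{LQ}$ be the Riccati solution and optimal gain of the unconstrained problem. Put $W:=R+B^\top PB$ and $v_k:=W^{1/2}(u_k-K_{LQ}x_k)$. Completing squares shows that the expected cost over $T$ steps, with terminal weight $P$, exceeds that of the LQ law by $\sum_{k<T}\mathbb E\|v_k\|^2$. We therefore define the *regret*
$$\mathcal R:=\sum_{k=0}^\infty\mathbb E\|v_k\|^2=\|v\|^2 .$$

We identify a policy with its sequence $v$. Policies of finite regret form a Hilbert space $\mathcal V$, and $\mathcal V_k$ denotes the subspace of sequences that vanish before time $k$. Since $A+BK_{LQ}$ is strictly stable, $\{\gamma^{k/2}y_k\}=b+\mathcal Tv$, where $b$ is the weighted output under LQ control and $\mathcal T$ is linear and causal. Let $g$ be the $\mathcal H_\infty$ norm from $v$ to $y$. Then
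$$\mathcal G(v)=\|b+\mathcal Tv\|^2,\qquad\|\mathcal T\xi\|^2\le\gamma^kg^2\|\xi\|^2\quad(\xi\in\mathcal V_k).\tag{2}$$

**Assumption 2.** $\inf_{\mathcal V}\mathcal G<e<e_{LQ}$, where $e_{LQ}:=\mathcal G(0)$.

Thus the constraint is strictly feasible and the LQ law violates it.

### B. Optimal gains

For $\nu\ge0$ let $v^\nu$ minimise $\mathcal L_\nu:=\mathcal R+\nu\mathcal G$. It satisfies $\mathcal G(v^\nu)\le e_{LQ}$ and
$$\langle v^\nu,\xi\rangle+\nu\langle b+\mathcal Tv^\nu,\mathcal T\xi\rangle=0\qquad(\xi\in\mathcal V).\tag{3}$$
Under Assumption 2, Lagrange duality gives $\nu^*>0$ such that $v^*:=v^{\nu^*}$ has $\mathcal G(v^*)=e$ and is the unique minimiser of the regret subject to (1). The multiplier is unique by (3), since $v^*\ne0$. We write $\mathcal R^*:=\|v^*\|^2$.

**Lemma 1.** *There is a continuous map $K:[0,\infty)\to\mathbb R^{n_u\times n_x}$, independent of $x_0$, $e$ and the disturbance distribution, with the following property. For all $\lambda\ge0$, $k\ge0$ and $v\in\mathcal V$, the minimiser of $\mathcal L_\lambda$ over $v+\mathcal V_k$ has $u_k=K(\lambda\gamma^k)x_k$.*

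**Remark 2.** The optimal policy therefore uses the time-varying gains $K(\nu^*\gamma^k)$. Nonstationarity is a known feature of criteria that mix discount factors [11]. In [2] the same weighted objective, with $\nu=(1-\mu)/\mu$, is assigned one stationary gain through a fixed-point iteration. A stationary gain does not minimise this objective in general (see Section V), and we use no property of those fixed points. We do not require the individual gains $K(\lambda)$ to be stabilising, since our schedules end with $K_{LQ}$.

### C. Gain libraries

A *library* is a finite set $\mathcal K$ of gains. A *selection policy* has the form $u_k=K_kx_k$, where $K_k\in\mathcal K$ is $\mathcal F_k$-measurable. The choice may depend on the whole history, may be randomised, and may change at every step.

The *condition number* of a problem is
$$\max\Big\{\nu^*g^2,\ \frac{e_{LQ}}{e_{LQ}-e}\Big\}.$$
The first term is the multiplier in dimensionless form. The second is large only if the LQ law is nearly feasible.

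Consider all problems, of any dimension, that satisfy Assumptions 1 and 2, have discount factor $\gamma$ and have condition number at most $\kappa$. Let $m(\gamma,\kappa,\varepsilon)$ be the least $m$ such that each of them admits a library of at most $m$ gains and a selection policy with $\mathcal G\le e$ and $\mathcal R\le(1+\varepsilon)\mathcal R^*$.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for $\gamma\in[\frac12,1)$, $\kappa\ge2^{20}$ and $\varepsilon\in(0,1]$,*
$$c_1\min\{H,\varepsilon^{-1/2}\}\log\kappa\ \le\ m(\gamma,\kappa,\varepsilon)\ \le\ c_2\min\{H,\varepsilon^{-1/2}+\log\log\kappa\}\log\frac\kappa\varepsilon .$$
*In particular, $m(\gamma,\kappa,\varepsilon)$ is of order $\min\{H,\varepsilon^{-1/2}\}\log\kappa$ whenever $1/\kappa\le\varepsilon\le(\log\log\kappa)^{-2}$.*

## III. A Lower Bound for Arbitrary Selection Rules

This section constructs a problem in which the constraint forces the state to grow for $n$ half-lives. During that time the optimal policy withdraws $n$ inputs, one per half-life. The growth makes the timing of each withdrawal equally important.

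Fix $H\ge1$ and an integer $n\ge2$. Put
$$a:=\gamma^{-1/4},\qquad\eta:=a-a^{-1},\qquad\beta:=4^{-n}/\eta .$$
The state is scalar, the inputs are $u^0,\dots,u^n$, and
$$\begin{aligned}
x_{k+1}&=x_k+u^0_k+\omega_k,\qquad x_0=1,\qquad\Omega=a^2-1,\\
y^0&=4^n\eta^{-1}\big(u^0-(a-1)x\big),\\
y^j&=2^{j/2}\big(u^j-2^{-j/4}x\big),\qquad j=1,\dots,n,\\
Q&=(1-a^{-1})^2\beta^2,\qquad R=\operatorname{diag}(\beta^2/a,1,\dots,1).
\end{aligned}\tag{4}$$
The disturbance may have any distribution with zero mean and this variance. Assumption 1 holds, and the Riccati equation gives $P=(1-a^{-1})\beta^2$. Hence
$$v^0=\beta\big(u^0+(1-a^{-1})x\big),\qquad v^j=u^j\quad(j\ge1).$$
We choose $e$ to be the value of $\mathcal G$ at the minimiser of $\mathcal L_1$.

**Lemma 4.** *Problem (4) satisfies Assumption 2, has $\nu^*=1$ and has condition number at most $2^{8n+4}$. Moreover $\mathcal R^*+e\le28nH$, and every policy with $\mathcal G\le e$ satisfies*
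$$\mathbb E\,x_k^2\ge\tfrac14\,2^{k/(2H)},\qquad0\le k\le nH.$$

Write $t=k/H$ and define
$$w_j(t):=2^{(t-j)/2}+2^{(j-t)/2},\qquad\sigma_j(t):=\frac1{1+2^{t-j}}.$$
The contribution of input $j\ge1$ to $\mathcal L_1$ at time $k$ is the expectation of
$$(u^j)^2+\gamma^k(y^j)^2=\frac{2^{-t/2}}{w_j(t)}\,x^2+2^{-t/2}w_j(t)\big(2^{j/4}u^j-\sigma_j(t)x\big)^2 .\tag{5}$$
For a gain $L=(L^0,\dots,L^n)^\top$, we measure the second term by
$$\Psi_t(L):=\sum_{j=1}^nw_j(t)\big(2^{j/4}L^j-\sigma_j(t)\big)^2 .$$
Let $\psi(\tau):=2^{\tau/4}(1-2^{-\tau})^2$, an increasing function of $\tau>0$. The next lemma shows that no gain is accurate at two well-separated times.

**Lemma 5.** *For every gain $L$ and $0\le t<t'\le n$, we have $\Psi_t(L)+\Psi_{t'}(L)\ge\psi(t'-t)/64$.*

**Theorem 6.** *In problem (4), let $\mathcal K$ be any library of $m\le nH/4$ gains. Every selection policy with $\mathcal G\le e$ satisfies*
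$$\mathcal R\ \ge\ \Big(1+2^{-15}\,\psi\Big(\frac n{4m}\Big)\Big)\mathcal R^* .$$

*Proof.* We may assume that $\mathcal R$ is finite. Since $\nu^*=1$ and $\mathcal G\le e$, we have $\mathcal R-\mathcal R^*\ge\mathcal L_1(v)-\mathcal L_1(v^*)$.

Replace $u_k^j$ by $2^{-j/4}\sigma_j(k/H)x_k$ for all $j\ge1$ and all $k$. This leaves the state unchanged and removes the second term of (5). The resulting value of $\mathcal L_1$ is still at least $\mathcal L_1(v^*)$. Lemma 4 therefore gives
$$\mathcal R-\mathcal R^*\ge\sum_k2^{-k/(2H)}\,\mathbb E\big\{\Psi_{k/H}(K_k)\,x_k^2\big\}\ge\frac14\sum_{0\le k\le nH}\ \min_{L\in\mathcal K}\Psi_{k/H}(L).\tag{6}$$
The right-hand side does not depend on the selection rule.

Put $\tau:=n/(4m)$, so that $\tau H\ge1$. Say that $L$ *serves* time $k\le nH$ if $\Psi_{k/H}(L)<\psi(\tau)/128$. By Lemma 5, two times served by the same gain differ by less than $\tau H$. The library thus serves at most $m(\tau H+1)\le nH/2$ times, and at least $nH/2$ times in (6) are not served. Hence $\mathcal R-\mathcal R^*\ge nH\psi(\tau)/1024$. The result follows from $\mathcal R^*\le28nH$. ∎

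To obtain the lower bound in Theorem 3, take $n=\lfloor(\log\kappa-4)/8\rfloor$. Then $n\ge2$ and $n\ge(\log\kappa)/14$. Also,
$$\psi(\tau)\ge(2^{\tau/8}-2^{-\tau/8})^2\ge\tau^2/36 .$$
Thus $\mathcal R\le(1+\varepsilon)\mathcal R^*$ requires either $m>nH/4$ or $m\ge n/(4400\sqrt\varepsilon)$.

Smaller libraries incur a polynomial loss. If $\kappa=2^{8n+4}$ and $m\le n/4$, Theorem 6 gives $\mathcal R/\mathcal R^*\ge2^{-17}\kappa^{1/(160m)}$.

## IV. Gain Schedules and the Upper Bound

The upper bound is attained by sampling the optimal gain and holding it.

**Method 1.** Given $\nu>0$ and integers $d,q\ge1$:

1. for $j=0,\dots,q-1$ and $jd\le k<(j+1)d$, apply $u_k=K(\nu\gamma^{jd})x_k$;
2. for $k\ge qd$, apply $u_k=K_{LQ}x_k$.

We call each interval $jd\le k<(j+1)d$ a *block*. By Lemma 1, a held gain gives the first input of a plan that is optimal for the slightly incorrect multiplier $\nu\gamma^{jd-k}$. The analysis tracks these plans.

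### A. Coordinates

Equip $\mathcal V$ with the inner product
$$(\xi,\zeta)_\nu:=\langle\xi,\zeta\rangle+\nu\langle\mathcal T\xi,\mathcal T\zeta\rangle$$
and its norm $|\cdot|_\nu$. Define an operator $\Theta_\nu$ and a vector $h_\nu$ by
$$(\xi,\Theta_\nu\zeta)_\nu=\nu\langle\mathcal T\xi,\mathcal T\zeta\rangle,\qquad(h_\nu,\xi)_\nu=-\langle v^\nu,\xi\rangle .$$
We omit the subscript while $\nu$ is fixed. Then $0\preceq\Theta\preceq I$, and (3) gives
$$\mathcal L_\nu(v^\nu+z)-\mathcal L_\nu(v^\nu)=|z|^2,\qquad\nu\mathcal G(v^\nu+z)-\nu\mathcal G(v^\nu)=2(h,z)+(z,\Theta z).\tag{7}$$
Half the gradient of $\mathcal L_{(1+s)\nu}$ at $v^\nu+z$ is therefore
$$z+s(\Theta z+h).\tag{8}$$
Since $\|\xi\|^2\le|\xi|^2\le(1+\nu g^2)\|\xi\|^2$, the definition of $h$ also gives
$$\frac{\|v^\nu\|^2}{1+\nu g^2}\le|h|^2\le\|v^\nu\|^2 .\tag{9}$$

Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$ in this inner product. These projections commute because their ranges are nested. Put $F_j:=\Pi_{jd}$ and $\Delta_j:=F_j-F_{j+1}$. Then $\Delta_0,\dots,\Delta_{q-1},F_q$ are mutually orthogonal projections that sum to $I$.

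### B. Accumulation of errors

For a family of operators $(Y_j)_{j=0}^{q-1}$, define
$$\|(Y_j)\|_c:=\sup_{|\xi|=1}\Big(\sum_j|Y_j\xi|^2\Big)^{1/2},\qquad\ell:=2+\log q .$$
The following lemma is a form of the classical Rademacher–Menshov argument; see also the bound on triangular truncation in [12].

**Lemma 7.** *For any indices $i_j\in\{0,\dots,q\}$, both $\|(Y_jF_{i_j})\|_c$ and $\|(Y_j(I-F_{i_j}))\|_c$ are at most $\ell\,\|(Y_j)\|_c$.*

The next estimate is the main step. Provided $\delta\ell$ is small, its error term does not grow with the number of blocks.

**Lemma 8.** *Suppose $0<\delta\le1/(9\ell)$ and $\theta:=\nu g^2\gamma^{qd}\le1/16$. Let $s_0,\dots,s_{qd-1}\in[0,\delta]$ be deterministic and non-decreasing within each block. Let $v$ be the policy with $u_k=K((1+s_k)\nu\gamma^k)x_k$ for $k<qd$ and $u_k=K_{LQ}x_k$ afterwards. Then*
$$|v-v^\nu|_\nu\le\tfrac92\,\delta\,|h_\nu|_\nu+2\sqrt{\theta\nu e_{LQ}} .$$

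*Proof.* Put $z:=v-v^\nu$. For $k<qd$, let $v^\nu+z^{(k)}$ minimise $\mathcal L_{(1+s_k)\nu}$ over $v+\mathcal V_k$, and let $r_k:=\Theta z^{(k)}+h$. By Lemma 1 this minimiser also agrees with $v$ at time $k$. Together with (8), this gives
$$z^{(k)}-z\in\mathcal V_{k+1},\qquad\Pi_k\big(z^{(k)}+s_kr_k\big)=0 .\tag{10}$$

*Step 1: one block.* Fix $j$, let $k$ lie in block $j$, and put
$$a_k:=\Delta_jz^{(k)},\qquad f_j:=h+\Theta(I-F_j)z .$$
From (10), $(I-F_j)z^{(k)}=(I-F_j)z$ and $F_{j+1}z^{(k)}=-s_kF_{j+1}r_k$. Hence
$$r_k=f_j+\Theta a_k-s_k\Theta F_{j+1}r_k .$$
Solving for $r_k$ and applying $\Delta_j$ to the second relation in (10) yields
$$\Pi_k\big[a_k+S_k(f_j+\Theta a_k)\big]=0,\tag{11}$$
where
$$S_k:=s_k\Delta_j(I+s_k\Theta F_{j+1})^{-1}=\sum_{p\ge0}(-1)^ps_k^{p+1}Y_{j,p},\qquad Y_{j,p}:=\Delta_j(\Theta F_{j+1})^p .$$

For $k>jd$ we have $z^{(k)}-z^{(k-1)}\in\mathcal V_k$, so $a_k-a_{k-1}\in\mathcal V_k$. Apply $\Pi_k$ to (11) at time $k-1$ and subtract the result from (11) at time $k$. This gives
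$$a_k-a_{k-1}=-\Pi_k\big[S_k\Theta(a_k-a_{k-1})+(S_k-S_{k-1})(f_j+\Theta a_{k-1})\big].\tag{12}$$
Equation (12) also holds for $k=jd$ if, for this block, we set $a_{jd-1}:=0$ and $S_{jd-1}:=0$.

Let $V:=\sum_k|a_k-a_{k-1}|$, summed over the block, so that $|a_k|\le V$. Since $s_k$ is non-decreasing, the absolute increments of $s_k^{p+1}$, starting from zero, sum to at most $\delta^{p+1}$. Each $Y_{j,p}$ has norm at most 1. Summing norms in (12) therefore gives
$$V\le\frac{2\delta}{1-\delta}\,V+\sum_{p\ge0}\delta^{p+1}|Y_{j,p}f_j| .$$
At the last time of the block, (10) gives $a_k=\Delta_jz$. Since $\delta\le1/18$, we conclude that
$$|\Delta_jz|\le2\sum_{p\ge0}\delta^{p+1}\big|Y_{j,p}\big(h+\Theta(I-F_j)z\big)\big| .\tag{13}$$

*Step 2: all blocks.* We have $\|(\Delta_j)\|_c\le1$, and right multiplication by $\Theta$ does not increase $\|\cdot\|_c$. Induction on $p$ using Lemma 7 gives
$$\|(Y_{j,p})\|_c\le\ell^p,\qquad\|(Y_{j,p}\Theta(I-F_j))\|_c\le\ell^{p+1}.$$
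Take the Euclidean norm over $j$ in (13). By Minkowski's inequality and $\delta\ell\le1/9$,
$$|(I-F_q)z|\le\frac{2\delta}{1-\delta\ell}\big(|h|+\ell|z|\big)\le\tfrac94\,\delta|h|+\tfrac14|z| .\tag{14}$$

*Step 3: the tail.* Let $\xi\in\mathcal V_{qd}$. Then $\langle v,\xi\rangle=0$, so (3) and (2) give
$$(z,\xi)=\nu\langle b+\mathcal Tv^\nu+\mathcal Tz,\ \mathcal T\xi\rangle\le\big(\sqrt{\nu e_{LQ}}+|z|\big)\sqrt\theta\,|\xi| .$$
Hence $|F_qz|\le\sqrt{\theta\nu e_{LQ}}+\frac14|z|$. Adding this to (14) and rearranging proves the lemma. ∎

### C. Constraint satisfaction and regret

For $\kappa\ge16$ and $\varepsilon\in(0,1]$, define
$$\delta:=\frac1{100}\min\Big\{\sqrt\varepsilon,\frac1{\log\log\kappa}\Big\},\quad\Lambda:=\log\frac{40\kappa^5}{\delta^2},\quad d:=1+\Big\lfloor H\log\Big(1+\frac\delta3\Big)\Big\rfloor,\quad q:=\Big\lceil\frac{H\Lambda}d\Big\rceil .$$

**Theorem 9.** *Let $\gamma\in(0,1)$, let Assumptions 1 and 2 hold, and let the condition number be at most $\kappa$.*

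*(a) For some $\nu$ with $|\nu/\nu^*-1|\le10\delta$, Method 1 has $\mathcal G=e$ and $\mathcal R\le(1+\varepsilon)\mathcal R^*$. It uses at most $2+\min\{H,3/\delta\}\Lambda$ gains.*

*(b) The same guarantees on $\mathcal G$ and $\mathcal R$ can be obtained from a library of at most $2+6\Lambda/\delta$ gains that, for given $\kappa$ and $\varepsilon$, does not depend on $x_0$, $e$ or the disturbance distribution. The policy makes one random choice between two schedules at time 0.*

*Proof.* We first check the hypotheses of Lemma 8. Since $d\ge\max\{1,H\delta/3\}$ and $\delta\le1/200$,
$$q\le1+\min\{H,3/\delta\}\Lambda\le\delta^{-2}\log\kappa .$$
Therefore $\delta\ell\le\delta(2+2\log(1/\delta))+\delta\log\log\kappa\le0.087+0.01<1/9$. We also have
$$\gamma^{1-d}\le1+\delta/3,\qquad\gamma^{qd}\le\delta^2/(40\kappa^5).$$
Let $\nu=(1+\alpha)\nu^*$ with $|\alpha|\le10\delta$. Then $|\alpha|\le0.1$ and $\theta\le1/16$. Let $v$ be any policy of the form in Lemma 8 for this $\nu$. Method 1 is such a policy.

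In the rest of the proof, $|\cdot|$, $h$ and $\Theta$ without subscripts refer to $\nu^*$. By (2) and the bound on the condition number,
$$g\|v^*\|\ge\sqrt{e_{LQ}}-\sqrt e\ge\frac{\sqrt{e_{LQ}}}{2\kappa}.\tag{15}$$
With (9) this gives $|h|^2\ge e_{LQ}/(8\kappa^3g^2)$. Consequently
$$4\theta\nu e_{LQ}\le4.84\,\kappa^2\gamma^{qd}e_{LQ}/g^2\le40\kappa^5\gamma^{qd}|h|^2\le\delta^2|h|^2 .$$

By (8), $z^\alpha:=v^\nu-v^*$ satisfies $z^\alpha+\alpha(\Theta z^\alpha+h)=0$. Hence $|z^\alpha|\le|h|/9$ and $|z^\alpha+\alpha h|\le\frac{10}9\delta|h|$. Since $|\xi|_\nu^2\ge0.9|\xi|^2$, the definition of $h_\nu$ gives
$$|h_\nu|_\nu\le\frac{|h|+|z^\alpha|}{\sqrt{0.9}}\le\frac{10\,|h|}{9\sqrt{0.9}} .$$
Lemma 8 now yields $|v-v^\nu|\le6.7\,\delta|h|$. It follows that
$$v-v^*=-\alpha h+\zeta,\qquad|\zeta|\le8\delta|h|,\qquad|v-v^*|\le18\delta|h| .$$
Substituting in (7) and using (9), we obtain
$$\big|\nu^*(\mathcal G(v)-e)+2\alpha|h|^2\big|\le(16\delta+324\delta^2)|h|^2<20\delta|h|^2,\tag{16}$$
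$$\mathcal R(v)-\mathcal R^*+\nu^*(\mathcal G(v)-e)\le324\delta^2\mathcal R^*\le\varepsilon\mathcal R^* .\tag{17}$$
By (16), $\mathcal G(v)<e$ when $\alpha=10\delta$, and $\mathcal G(v)>e$ when $\alpha=-10\delta$.

(a) Under Method 1, $\mathcal G$ is a polynomial in the first $q$ gains, which depend continuously on $\nu$. Some intermediate $\alpha$ therefore gives $\mathcal G=e$, and (17) then bounds the regret. The number of gains is at most $q+1$.

(b) For $\alpha=\pm10\delta$, round each argument $\nu\gamma^{jd}$ in Method 1 up to a point $\lambda_j$ of the grid $\{g^{-2}(1+\delta/3)^i:i\in\mathbb Z\}$. Since $(1+\delta/3)^2\le1+\delta$, both schedules have the form in Lemma 8. Choose between them with the probabilities that give $\mathcal G=e$. Averaging (17) bounds the regret.

It remains to count the grid points that can occur. Equation (3) gives $\|v^*\|\le\nu^*g\sqrt{e_{LQ}}$, so $\nu^*g^2\ge1/(2\kappa)$ by (15). Also $\gamma^{jd}>2^{-\Lambda}$ for $j<q$. Hence $g^2\lambda_j\in[2^{-\Lambda}/(3\kappa),\,2\kappa]$, which allows at most $1+6\Lambda/\delta$ grid points. Their gains and $K_{LQ}$ form the library. ∎

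Since $\Lambda=O(\log(\kappa/\varepsilon))$, part (a) completes the proof of Theorem 3.

## V. A Lower Bound for MPC with Online Constraint Tightening

The controller of [2] adds optimised perturbations to the selected gain, so Theorem 6 does not cover it. This section shows that it can nevertheless need more gains than Method 1.

We recall the controller, retaining the matrix $D$ that is allowed in [2, Section II]. For a state $x$, a stabilising gain $L$ and perturbations $\mathbf c=(c_0,\dots,c_{N-1})$, the nominal prediction starts at $\bar x_0=x$ and uses $\bar u_i=L\bar x_i+c_i$, with $c_i=0$ for $i\ge N$. Let
$$\Gamma(x,L,\mathbf c):=\sum_{i\ge0}\gamma^i\|C\bar x_i+D\bar u_i\|^2+\frac\gamma{1-\gamma}\operatorname{tr}\big(\Omega\widetilde P(L)\big),$$
where
$$\widetilde P(L)=\gamma(A+BL)^\top\widetilde P(L)(A+BL)+(C+DL)^\top(C+DL).$$
Starting from $e_0=e$, the controller performs the following steps at each time $k$.

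1. Select $K_k\in\mathcal K$.
2. Minimise $\sum_{i\ge0}(\|\bar x_i\|_Q^2+\|\bar u_i\|_R^2)$ over $\mathbf c$ subject to $\Gamma(x_k,K_k,\mathbf c)\le e_k$, and apply the first predicted input.
3. Set $e_{k+1}:=\Gamma(x_{k+1},K_k,\tilde{\mathbf c})$, where $\tilde{\mathbf c}=(c_1^*,\dots,c_{N-1}^*,0)$.

Call a causal selection rule *admissible* if step 2 is almost surely feasible at all times. Both rules in [2] are designed to have this property.

For $\gamma\in(0,1)$ and $\rho>4$, consider
$$x_{k+1}=u_k^0+\omega_k,\quad y_k=x_k-u_k^1,\quad Q=1,\quad R=I,\quad x_0=1,\quad\Omega=1,\quad e=\frac1{\rho(1-\gamma)} .\tag{18}$$
Here $K_{LQ}=0$, $W=\operatorname{diag}(2,1)$, $g^2=3/2$, $e_{LQ}=\rho e$ and $\inf\mathcal G=0$, so Assumptions 1 and 2 hold. The minimiser of $\mathcal L_\nu$ has $u_k^0=0$ and the time-varying law $u_k^1=\nu\gamma^kx_k/(1+\nu\gamma^k)$. A telescoping sum gives
$$\mathcal G(v^\nu)\le\sum_{k\ge0}\frac{\gamma^k}{(1+\nu\gamma^k)(1+\nu\gamma^{k+1})}=\frac{e_{LQ}}{1+\nu}.$$
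Thus $\nu^*<\rho$, and the condition number is at most $2\rho$.

**Theorem 10.** *Apply the MPC law above to (18), with any horizon $N\ge1$, any library of $m$ stabilising gains and any admissible rule. Suppose that*
$$Z:=\frac{H\log(\rho/4)}{m+1}\ge1 .$$
*Then*
$$\mathcal R\ \ge\ \frac{\mathbb E\{\omega_0^2\,\mathbf 1_{\{\omega_0^2\le Z\}}\}}{4\,\mathbb P\{\omega_0^2>Z\}}-e,\tag{19}$$
*where the right-hand side is infinite if the denominator vanishes. If $\omega_k=\pm1$, the lower limit of the time-average stage cost is at least $5/4$, whereas the LQ value is 1.*

*Proof.* Given a feasible prediction, keep $\bar u_0^1$, set $\bar u_0^0=0$ and set $c_i=0$ for $i\ge1$. All later nominal states and inputs then vanish. This does not increase $\Gamma$, and it strictly reduces the cost unless the prediction already had this form. The optimal prediction therefore has this form, so $\tilde{\mathbf c}=0$ and $x_{k+1}=\omega_k$.

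Put $\chi:=\gamma/(1-\gamma)$, $\pi_k:=\widetilde P(K_k)$ and $\pi_{-1}:=1/\rho$. Then $e_k=\pi_{k-1}(x_k^2+\chi)$ for all $k\ge0$, and the constraint in step 2 becomes
$$y_k^2+\chi\pi_k\le\pi_{k-1}(x_k^2+\chi).\tag{20}$$

Let $r:=\gamma^{-Z}=(\rho/4)^{1/(m+1)}$. Among the $m+1$ intervals $(r^i/\rho,r^{i+1}/\rho]$, $i=0,\dots,m$, one contains no value $\widetilde P(L)$ with $L\in\mathcal K$. Write it as $(p,rp]$, where $1/\rho\le p\le1/4$. If $\pi_{k-1}\le p$ and $x_k^2\le Z$, then (20) and Bernoulli's inequality give
$$\pi_k\le p\big(1+Z(\gamma^{-1}-1)\big)\le rp,$$
and hence $\pi_k\le p$.

Let $k^*$ be the first time at which $x_k^2>Z$, or infinity if there is none. By induction, $\pi_k\le1/4$ for $-1\le k<k^*$. For any finite $T\le k^*$, summing (20) gives
$$\sum_{k<T}y_k^2\le\chi\pi_{-1}+\frac14\sum_{k<T}x_k^2\le e+\frac14\sum_{k<T}x_k^2 .$$
Since $(u_k^1)^2\ge x_k^2/2-y_k^2$, we obtain
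$$\sum_{k<T}(u_k^1)^2\ge\frac14\sum_{k<T}x_k^2-e.\tag{21}$$
By independence,
$$\mathbb E\sum_{1\le k<k^*}x_k^2=\mathbb E\{\omega_0^2\,\mathbf 1_{\{\omega_0^2\le Z\}}\}\sum_{i\ge0}\mathbb P\{\omega_0^2\le Z\}^i .$$
Letting $T$ increase to $k^*$ in (21) and taking expectations proves (19). If $\omega_k=\pm1$, then $x_k^2=1$ and $k^*=\infty$, and the last claim follows on dividing (21) by $T$. ∎

**Remark 11.** Take $\kappa=2\rho$. For $\omega_k=\pm1$, finite regret requires $m+1>H\log(\kappa/8)$. For Gaussian disturbances and $Z\ge1$, (19) gives $\mathcal R\ge0.04\exp(Z/2)-e$. The gains of Method 1 are all stabilising in this example, so the stability requirement is not the cause. The cause is (20): the effect of a change of gain on all future disturbances must be covered by the slack available in one time step, and unused slack is discarded.

## VI. Numerical Example

We evaluate (18) for $\gamma=0.99$ and $\rho=1024$, so that $H\approx68.97$. All figures below follow from closed-form expressions.

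*Optimal regret*: By weak duality and comparison with an integral,
$$\mathcal R^*\ge\sum_{k\ge0}\frac{\nu\gamma^k}{1+\nu\gamma^k}-\nu e\ge H\log(1+\nu)-\nu e .$$
Taking $\nu=1023$ gives $\mathcal R^*>589$.

*A schedule with two gains*: Apply $u_k=(0,x_k)^\top$ for $k<690$ and $u_k=0$ afterwards. Then $\mathcal G=\gamma^{690}e_{LQ}\le e$ and $\mathcal R=690$. This is within 18% of the optimum for every disturbance distribution with zero mean and unit variance.

*The MPC law of [2]*: Here $H\log(\rho/4)\approx551.7$. For $\omega_k=\pm1$, every library of at most 550 gains gives infinite regret under every admissible rule, with an average cost at least 25% above the LQ value. For Gaussian disturbances and ten gains, $Z>50$ and (19) gives a regret above $10^{10}$.

## VII. Conclusion

For the Chebyshev form of a discounted chance constraint, selection policies need of order $\min\{H,\varepsilon^{-1/2}\}\log\kappa$ gains in the worst case, over the parameter range in Theorem 3. A fixed schedule attains this order, so adaptive selection can improve the worst-case count only by a constant factor in that range. The constraint update of [2] can raise the requirement to at least order $H\log\kappa$, even when only finite regret is sought.

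For fixed $\varepsilon$ our bounds leave a gap of $\log\log\kappa$, and we do not know whether it can be removed. The bounds also need not match for $\varepsilon<1/\kappa$, and the constants have not been optimised. Both lower bounds use $D\ne0$, and Theorem 6 uses of order $\log\kappa$ inputs. Their counterparts for $D=0$ or a single input remain open.

## Appendix

### A. Proof of Lemma 1

Without disturbances, the weighted output from state $x$ is $\mathcal Ox+\mathcal Tv$, where $\mathcal O$ is linear and $v$ is a deterministic square-summable sequence. The minimiser of $\|v\|^2+\lambda\|\mathcal Ox+\mathcal Tv\|^2$ is
$$v=-\lambda(I+\lambda\mathcal T^*\mathcal T)^{-1}\mathcal T^*\mathcal Ox .$$
The corresponding input $u_0$ is linear in $x$ and continuous in $\lambda$. We define $K(\lambda)x$ to be this input.

In the stochastic problem, split each $v_i$ and $y_i$, $i\ge k$, into its conditional mean given $\mathcal F_k$ and a remainder. By orthogonality, the part of $\mathcal L_\lambda$ incurred from time $k$ is the cost of the means plus the cost of the remainders. The two parts of $v$ can be chosen separately, and each affects only its own part of the cost. The means follow the disturbance-free dynamics from $x_k$, with multiplier $\lambda\gamma^k$. The remainder of $v_k$ is zero, so the minimiser has $u_k=K(\lambda\gamma^k)x_k$. ∎

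### B. Proof of Lemma 4

Since $H\ge1$ and $a=2^{1/(4H)}$, we have
$$\sum_{i\ge0}a^{-2i}\le\frac H{1-2^{-1/2}}\le3.5H,\qquad\eta H\le2^{1/4}-2^{-1/4}\le0.35,\qquad a\le1.2 .$$

*Optimal value.* Consider the following policy.

- For $k<8nH$, apply $u^0=(a-1)x$. Then $y^0=0$ and $v^0=4^{-n}x$.
- For $k\ge8nH$, apply $u^0=(a^{-1}-1)x$. Then $v^0=0$ and $y^0=-4^nx$.
- At all times, choose $u^1,\dots,u^n$ to minimise (5).

It satisfies $\mathbb E\,x_{k+1}^2+1\le a^2(\mathbb E\,x_k^2+1)$, so $\mathbb E\,x_k^2\le2a^{2k}$. By (5), each input $j\ge1$ contributes at most $2\sum_k2^{-|k/H-j|/2}\le14H$ to $\mathcal L_1$. Input 0 contributes at most
$$2\cdot16^{-n}\sum_{k<8nH}a^{2k}+2\cdot16^n\sum_{k\ge8nH}a^{-2k}\le14H .$$
Writing $v^*$ for the minimiser of $\mathcal L_1$, we obtain $\|v^*\|^2+e\le14(n+1)H\le28nH$.

*Assumption 2.* Under LQ control, $y^0=-4^nx$ and $\mathbb E\,x_k^2\ge a^{-2k}$. Hence
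$$e_{LQ}\ge\frac{16^n}{1-a^{-6}}\ge\frac{16^nH}2\ge56nH\ge2e .$$
In particular $v^*\ne0$. By (3), the gradient of $\mathcal G$ at $v^*$ is $-2v^*\ne0$, so $\inf\mathcal G<e$. Assumption 2 follows, and $\nu^*=1$.

*Condition number.* The map from $v$ to $y$ is given by
$$x_{k+1}=a^{-1}x_k+\beta^{-1}v_k^0,\qquad y^0=16^nv^0-4^nx,\qquad y^j=2^{j/2}v^j-2^{j/4}x .$$
From zero initial state, $\|x\|\le(a+1)4^n\|v\|\le2.2\cdot4^n\|v\|$. Since $\sum_{j=1}^n2^{j/2}\le4\cdot2^{n/2}$ and $n\ge2$,
$$g\le3.2\cdot16^n+2^{n/2}+4.4\cdot2^{n/4}4^n\le4\cdot16^n .$$
Also $e_{LQ}/(e_{LQ}-e)\le2$, so the condition number is at most $2^{8n+4}$.

*Growth of the state.* Every policy satisfies $x_{k+1}=ax_k+4^{-n}\eta y_k^0+\omega_k$. Hence
$$a^{-k}\,\mathbb E\,x_k-1=4^{-n}\eta\sum_{i<k}a^{-i-1}\,\mathbb E\,y_i^0 .$$
If $\mathcal G\le e$ and $k\le nH$, the Cauchy–Schwarz inequality bounds the square of the right-hand side by
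$$16^{-n}\eta^2e\sum_{i<k}a^{2i}\le16^{-n}\eta^2\cdot28nH\cdot3.5H\,2^{n/2}\le13n\,2^{-7n/2}\le\tfrac14 .$$
Therefore $\mathbb E\,x_k\ge a^k/2$, and $\mathbb E\,x_k^2\ge a^{2k}/4$. ∎

### C. Proof of Lemma 5

Let $\tau=t'-t$ and $j=\lceil(t+t')/2\rceil\in\{1,\dots,n\}$. Write $w=w_j(t)$ and $w'=w_j(t')$. Direct calculation gives
$$\sigma_j(t)-\sigma_j(t')=\frac{2^{\tau/2}-2^{-\tau/2}}{ww'} .$$
Keeping only the $j$th term of each sum and minimising over $L^j$, we obtain
$$\Psi_t(L)+\Psi_{t'}(L)\ge\frac{ww'}{w+w'}\big(\sigma_j(t)-\sigma_j(t')\big)^2=\frac{2^\tau(1-2^{-\tau})^2}{ww'(w+w')} .$$
Both $|t-j|$ and $|t'-j|$ are at most $\tau/2+1$, so $w,w'\le2^{3/2+\tau/4}$. The denominator is therefore at most $64\cdot2^{3\tau/4}$. ∎

### D. Proof of Lemma 7

For $J\subseteq\{0,\dots,q-1\}$, put $\Delta_J:=\sum_{i\in J}\Delta_i$. The binary expansion of $i_j$ partitions $\{0,\dots,i_j-1\}$ into sets $J(j,l)$, $0\le l\le\lfloor\log q\rfloor$. Each is empty or a dyadic interval of length $2^l$, and $I-F_{i_j}=\sum_l\Delta_{J(j,l)}$.

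Fix $l$, and let $J$ range over the dyadic intervals of length $2^l$ contained in $\{0,\dots,q-1\}$. These are disjoint, so
$$\sum_j|Y_j\Delta_{J(j,l)}\xi|^2\le\sum_J\sum_j|Y_j\Delta_J\xi|^2\le\|(Y_j)\|_c^2\sum_J|\Delta_J\xi|^2\le\|(Y_j)\|_c^2\,|\xi|^2 .$$
The triangle inequality over $l$ gives $\|(Y_j(I-F_{i_j}))\|_c\le(1+\log q)\|(Y_j)\|_c$. The other bound follows from $F_{i_j}=I-(I-F_{i_j})$. ∎

## References

[1] B. Kouvaritakis and M. Cannon, *Model Predictive Control: Classical, Robust and Stochastic*. Springer, 2016.

[2] S. Yan, P. J. Goulart and M. Cannon, "Stochastic MPC with dynamic feedback gain selection and discounted probabilistic constraints," arXiv:2007.07134, 2020.

[3] F. Marques Barbosa and J. Löfberg, "Stochastic model predictive control with online risk allocation and feedback gain selection," arXiv:2604.04602, 2026.

[4] S. Yan, P. Goulart and M. Cannon, "Stochastic model predictive control with discounted probabilistic constraints," in *Proc. European Control Conference*, 2018.

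[5] D. L. Kleinman, T. Fortmann and M. Athans, "On the design of linear systems with piecewise-constant feedback gains," *IEEE Trans. Automatic Control*, vol. 13, 1968.

[6] J. A. Preiss and G. S. Sukhatme, "Suboptimal coverings for continuous spaces of control tasks," arXiv:2104.11865, 2021.

[7] A. Jadbabaie, D. Shah and S. R. Sinclair, "Multi-objective LQR with linear scalarization," arXiv:2408.04488, 2024.

[8] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. International Conference on Machine Learning*, 2012, arXiv:1205.0079.

[9] J. Giesen, M. Jaggi and S. Laue, "Approximating parameterized convex optimization problems," in *Proc. European Symposium on Algorithms*, 2010.

[10] J. Kleinberg and S. Oren, "Time-inconsistent planning: a computational problem in behavioral economics," in *Proc. ACM Conference on Economics and Computation*, 2014.

[11] E. A. Feinberg and A. Shwartz, "Markov decision models with weighted discounted criteria," *Mathematics of Operations Research*, vol. 19, 1994.

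[12] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Mathematica*, vol. 34, 1970.
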